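# Minimax Confidence Intervals for Pointwise Regression under Uniform Noise: All Convex Classes, for Replicated Designs and up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a regression function $f$ at a point $x_0$ when the noise is uniform on an interval of known length and $f$ belongs to a class with a convex compact cross-section. For Gaussian noise, the minimax confidence interval is governed by a two-point problem and is nearly attained by an affine estimator. For uniform noise both statements can fail by powers of the sample size $n$. We prove their replacement for every such class and every fixed design in which each point is measured at least $\max(2,\ln n)$ times. At a fixed confidence level of at least $3/4$, and up to a universal power of $\ln n$, the minimax length equals a modulus of continuity with effective variances given by a fixed-point condition on packing numbers. It is attained, to the same accuracy, by an affine function of observations rounded to a grid centered at a pilot estimate. The lower bound needs no replication.

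**Keywords:** non-parametric regression, bounded noise, minimax confidence intervals, linear functionals, metric entropy

## 1. INTRODUCTION

Suppose that a function $f$ is measured $m_i$ times at each of the distinct points $x_1,\dots,x_d$:
$$y_{ij}=f(x_i)+e_{ij},\qquad j=1,\dots,m_i,\qquad n=m_1+\dots+m_d. \tag{1}$$
We want the shortest confidence interval for $f(x_0)$ that is valid over a class $\mathcal F$.

For Gaussian noise this problem has one solution for all convex classes. The hardest pair of signals determines the minimax risk up to a constant, and an affine estimator attains it (Donoho [1994], Juditsky, Nemirovski [2009]). Juditsky, Nazin, Ljung and Nemirovski [2009], our starting point, developed this theory for pointwise regression with an arbitrary design.

In system identification it is also common to assume bounded noise. The basic stochastic model of this kind has independent $e_{ij}$, uniform on $[-\delta/2,\delta/2]$. This is exactly the error of a quantizer with subtractive dither (Gray, Stockham [1993]). Here the Gaussian theory breaks down. In the example of Section 4, two-point bounds give $n^{-1}$, affine estimators give $n^{-1/2}$, and the minimax rate is $n^{-2/3}$ up to logarithms.

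Earlier results for such non-regular noise concern particular classes. For linear models see Akçay, Hjalmarsson, Ljung [1996] and Yi, Neykov [2021]. The closest work is on integrals of Hölder or monotone boundaries, by Korostelev, Tsybakov [1993], Gayraud [1997] and Reiß, Selk [2017]. They localize the boundary and then count observations to remove the bias, and our estimator uses that idea.

The general extensions of the Gaussian theory do not cover (1). Polyanskiy, Wu [2019] prove sharpness of two-point bounds for sampling from convex sets of distributions and for exponential families. Foucart, Paouris [2023] obtain near-optimality of linear estimators under log-concave noise, but for a risk in which the worst signal is chosen after the noise.

We characterize the minimax risk for an arbitrary convex class, up to logarithms and for replicated designs. No symmetry or smoothness is assumed. The main difficulty is the lower bound. It says that whatever part of the signal cannot be estimated acts as smooth additional noise, however irregular the class may be.

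As in Juditsky et al. [2009], precision is measured by the half-length of a confidence interval:
$$\mathcal R_\epsilon(\hat f)=\inf\Big\{r:\ \sup_{f\in\mathcal F}P_f\{|\hat f-f(x_0)|>r\}\le\epsilon\Big\},\qquad \mathcal R^*_\epsilon=\inf_{\hat f}\mathcal R_\epsilon(\hat f).$$

Section 2 gives the assumptions and the geometric quantities, Section 3 the main result, and Section 4 the estimator. The proofs are in the appendix.

## 2. PROBLEM STATEMENT

The noise in (1) is i.i.d. uniform on $[-\delta/2,\delta/2]$, with $\delta$ known. Put $u_i=f(x_i)$ for $i=0,\dots,d$.

**Assumption 1.** The set $F=\{(u_0;\dots;u_d):f\in\mathcal F\}$ is convex and compact.

Bounded Hölder, Sobolev, monotone and convex classes are examples, as are convex hulls of finite dictionaries. Only $F$ matters, so $u_0$ may be any linear functional of $f$. The next assumption is used only for the upper bound.

**Assumption 2.** $m_i\ge\max(2,\ln n)$ for all $i$.

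Call $u,v$ *close* if $|u_i-v_i|\le\delta$ for $i=1,\dots,d$. For $s\in\mathbb R_+^d$ set
$$D_s(w)=\sum_{i=1}^d\frac{m_iw_i^2}{\delta(s_i+|w_i|)},\qquad 0/0=0 .$$
When it is at most 1, $D_0(u-v)$ has the order of the squared Hellinger distance in (1). When $|w_i|\le s_i$, $D_s$ has the order of the Kullback divergence for Gaussian noise with variances $\delta s_i$. The associated modulus of continuity is
$$\omega_0(s)=\max\{v_0-u_0:\ u,v\in F\text{ close},\ D_s(u-v)\le1\}.$$

It remains to say which $s$ should be used. For $a\in\mathbb R_+^{d+1}$ let $\|w\|_a=\sum_{i=0}^d a_i|w_i|$. Define $\omega(a,s)$ as the supremum of those $r$ for which there are $N\ge2$ pairwise close points $u^1,\dots,u^N\in F$ with
$$\|u^j-u^k\|_a\ge r,\qquad D_s(u^j-u^k)\le\ln N\qquad(j\ne k). \tag{2}$$
This is a local packing radius of the kind used in global estimation (Birgé [1983]).

We call a set $S\subset[0,\delta]^d$ *self-consistent* if
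$$\sup_{s\in S}\sum_{i=1}^d a_is_i\le\sup_{s\in S}\omega(a,s)\qquad\text{for all }a\ge0\text{ with }a_0=0. \tag{3}$$
Informally, noise with variances in $\delta S$ leaves estimation errors as large as the elements of $S$. The set $\{0\}$ is self-consistent, and so is any union of self-consistent sets. Hence there is a largest one, $S^*$. Put
$$\mathrm{Opt}=\sup_{s\in S^*}\omega_0(s).$$

## 3. MAIN RESULT

**Theorem 1.** There is an absolute constant $C$ such that the following holds with $L_n=C\ln^C(n+2)$.

(i) Under Assumption 1, for every design and every $\epsilon\le1/4$,
$$\mathcal R^*_\epsilon\ge\mathrm{Opt}/L_n .$$

(ii) Under Assumptions 1 and 2, there is an estimator $\hat f$ of the form (5) below with
$$\sup_{f\in\mathcal F}E_f(\hat f-f(x_0))^2\le L_n^2\,\mathrm{Opt}^2 .$$
Consequently $\mathcal R_\epsilon(\hat f)\le L_n\,\mathrm{Opt}/\sqrt\epsilon$ for all $\epsilon\in(0,1)$. The expectation of $\hat f$ is an affine function of $f$.

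The constant does not depend on the class, the design or $\delta$. We have not tried to reduce the power of the logarithm. We do not claim that $\mathrm{Opt}$ is efficiently computable for every $F$, and we do not know whether Assumption 2 can be removed.

For an average over a homogeneous class, (3) reduces to a single entropy condition.

**Corollary 1.** Let Assumptions 1 and 2 hold with equal $m_i$, and let $u_0=d^{-1}\sum_{i\ge1}u_i$ on $F$. Suppose that $F$ is invariant under a transitive group of permutations of $\{1,\dots,d\}$ and contains two points differing by $(\delta;\dots;\delta)$. Put $\bar a=(0;1/d;\dots;1/d)$ and $\rho_n=\omega(\bar a,0)$. Then, for fixed $\epsilon\le1/4$, $\mathcal R^*_\epsilon$ equals
$$\sqrt{\delta\rho_n/n}$$
up to a factor $C(\epsilon)\ln^C(n+2)$.

Inserting the Hölder rate $\rho_n\asymp n^{-\beta/(\beta+1)}$ gives $n^{-(\beta+1/2)/(\beta+1)}$, the rate of Reiß, Selk [2017] in the boundary model.

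## 4. CONSTRUCTION OF THE NEARLY MINIMAX ESTIMATOR

1) From the first $\lceil m_i/2\rceil$ measurements at each point, compute a pilot estimate $\tilde u$ of $u$.

2) Round each of the other $k_i=\lfloor m_i/2\rfloor$ measurements at $x_i$ to the nearest point of $\tilde u_i+\delta\mathbb Z$. Let $\check y_i$ be the average of the rounded values. Given the pilot, each rounded value is one of the two grid points adjacent to $u_i$ and has mean $u_i$. Therefore
$$E[\check y_i\mid\tilde u]=u_i,\qquad \mathrm{Var}(\check y_i\mid\tilde u)\le\delta|u_i-\tilde u_i|/k_i. \tag{4}$$

3) With deterministic weights $\varphi$, output
$$\hat f=\varphi_0+\sum_{i=1}^d\varphi_i\check y_i. \tag{5}$$

For the best $\varphi_0$, the maximal bias is $b(\varphi)=\frac12\max_{w\in F-F}(w_0-\sum_{i\ge1}\varphi_iw_i)$, whatever the pilot. By (4), the mean square error is at most
$$b(\varphi)^2+\delta\sup_{u\in F}E_u\sum_{i=1}^d\frac{\varphi_i^2}{k_i}|u_i-\tilde u_i|. \tag{6}$$
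Choose the weights and the pilot to minimize (6) within a factor 2. Thus the pilot needs to be accurate only in one weighted $\ell_1$ norm.

**Example.** Let the design be $\{-1,1\}^k$, with $d=2^k\ge n^{2/3}$ and equal multiplicities satisfying Assumption 2. Let $\mathcal F$ consist of the functions whose Walsh coefficients have $\ell_1$ norm at most $\delta$, and let $u_0$ be the mean of $f$.

By Maurey's bound (Pisier [1981]), a set that is $r$-separated in $\|\cdot\|_{\bar a}$ has $\ln N\le C\delta^2r^{-2}\ln(2d)$. Condition (2) with $s=0$ requires $nr/\delta\le\ln N$. Hence $\rho_n\le C\delta(\ln(2d)/n)^{1/3}$.

Conversely, split the cube into $K\asymp n^{2/3}$ parallel subcubes. The class contains all functions that are constant on them and bounded by $\delta/\sqrt K$. The Varshamov–Gilbert bound then gives $\rho_n\ge c\delta n^{-1/3}$.

By Corollary 1, the minimax half-length is $\delta n^{-2/3}$ up to logarithms. In contrast, $\omega_0(0)\le\delta/n$, while estimators affine in $y$ have root mean square error at least $c\delta/\sqrt n$ already on constant functions.

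## APPENDIX

We place (1) between two auxiliary experiments. The errors in the less informative one are bounded above by packings (Proposition 1). The errors in the more informative one are bounded below by packings (Proposition 2). A scaling argument then closes the gap.

### A.1 Conventions

Multiply coordinate $i\ge1$ by $m_i/\delta$. The noise interval at $x_i$ now has length $m_i$, close points satisfy $|u_i-v_i|\le m_i$, and $D_s(w)=\sum_{i\ge1}w_i^2/(s_i+|w_i|)$.

Apart from Assumption 2, $n$ serves only as an upper bound on $\sum m_i$. We may therefore take $n$ larger than an absolute constant, with Assumption 2 becoming $m_i\ge\max(2,c\ln n)$. Put $\eta=n^{-10}$. The letter $L$ denotes factors of the form $C\ln^Cn$ with absolute $C$, which may change from line to line.

The function $D_s$ is convex and even. For $0\le\kappa\le1\le K$ and $t\ge0$,
$$\begin{gathered}D_s(\kappa w)\le\kappa D_s(w),\qquad D_s(w-w')\le2D_s(w)+2D_s(w'),\\ D_s\le KD_{Ks},\qquad D_s\le D_{s+t}+dt.\end{gathered} \tag{7}$$
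Also $D_s(w/\sqrt K)\le D_{Ks}(w)$. Shrinking a configuration toward one of its points thus gives
$$\omega(a,Ks)\le\sqrt K\,\omega(a,s),\qquad\omega_0(Ks)\le\sqrt K\,\omega_0(s). \tag{8}$$

The auxiliary experiments have an intensity $\lambda$ and act independently on the coordinates $i=1,\dots,d$.

* In $\mathsf C(\lambda)$ we see a Poisson process of "cuts" on $\mathbb R$ with intensity $\lambda$, and the side of each cut on which $u_i$ lies.
* In $\mathsf G(\lambda)$ we see $\tau_i=|\xi_i|/\lambda$ and $u_i+\tau_iz_i$, where $\xi_i,z_i$ are independent standard normal variables.

In both, independent observations with intensities $\lambda,\lambda'$ are together equivalent to one with intensity $\lambda+\lambda'$. For $\mathsf G$ this holds because precisions add and $\xi^{-2}$ is $\frac12$-stable. Observing $cu$ at intensity $\lambda$, for $c>0$, is equivalent to observing $u$ at intensity $c\lambda$. Known translations play no role.

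A random vector $U$, possibly with side information that the observer sees, is *admissible* if, given that information, a translate of $U$ takes finitely many pairwise close values in $F$. Combinations of independent admissible vectors with nonnegative coefficients of sum at most 1 are admissible.

A *replica* $U'$ is a conditionally independent draw from the posterior of $U$. The *profile* of $U$ is $(E|U_i-U_i'|)_{i=0}^d$. Its $i$th coordinate is $2E\int P(1-P)\,dx$, where $P$ is the posterior distribution function of $U_i$. By concavity, additional information decreases the profile.

Let $S_{\mathsf C}$ and $S_{\mathsf G}$ be the closures of the sets of nonnegative vectors dominated by admissible profiles at intensity 1. They are compact, and convex because a mixture label can be included in the side information. Let $h_{\mathsf C}$ and $h_{\mathsf G}$ be their support functions. By scaling, a profile at intensity $\lambda\le1$ lies in $\lambda^{-1}$ times the corresponding set. The coordinate $s_0$ is ignored in $D_s$, $\omega$, $\omega_0$ and (3).

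### A.2 Errors in the cut experiment

Let $U$ be admissible without side information. Let cuts arrive in time at unit rate, so that the data $Y_\lambda$ up to time $\lambda$ form $\mathsf C(\lambda)$. Put $v_i(\lambda)=E[|U_i-U_i'|\mid Y_\lambda]$, with the replica taken at time $\lambda$. For $i\ge1$ this is a supermartingale bounded by $n$.

**Lemma 1.** With probability at least $1-\eta$, there is $s\in S_{\mathsf C}$ with $\int_0^1v_i\,d\lambda\le Ls_i+\eta$ for $i=1,\dots,d$.

*Proof.* Let $\ell_0$ be the largest power of $1/2$ not exceeding $\eta/n^2$. For a dyadic interval $Q=[\lambda,\lambda+\ell)\subset[0,1)$ with $\ell\ge\ell_0$, put
$$P_Q=\ell\,E[v(\lambda+\ell)\mid Y_\lambda].$$
This is $\ell$ times the profile, at intensity $\ell$, of the posterior at time $\lambda$.

Fix the trajectory and $\ell$, and draw independent vectors $U^Q$ from these $1/\ell$ posteriors. The vector $\ell\sum_QU^Q$ is admissible. Revealing all its terms but one shows that its profile at intensity 1 dominates every $P_Q$ of length $\ell$. Summing over the $O(\ln n)$ lengths, the coordinatewise maximum $\max_QP_Q$ always lies in $LS_{\mathsf C}$.

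We now use a stopping argument in the style of Garsia [1973]. Fix $i$ and a level $c\ge n\ell_0$. Let $T$ be the first left endpoint of an interval with $P_{Q,i}>c$, and $T=1$ if there is none.

Let $t$ be a multiple of $\ell_0$. Cover $[t+\ell_0,1)$ by the maximal dyadic intervals $Q'$ whose left neighbor $Q$ of equal length starts at or after $t$. There are at most two of each length. If $Q'$ meets $[0,T)$, then $P_{Q,i}\le c$, an event determined at the start of $Q$. By the supermartingale property, each $Q'$ contributes at most $c$ to
$$E\Big[\int_{t\wedge T}^Tv_i\,d\lambda\ \Big|\ Y_t\Big],$$
which is therefore at most $c'=Cc\ln n$.

One grid step adds at most $c'$ to the integral. Markov's inequality at successive crossing times gives $P\{\int_0^Tv_i>3jc'\}\le2^{-j}$. Take $j=\lceil C\ln n\rceil$ and a union bound over $i$ and the levels $c=2^kn\ell_0\le2n$. For the least level with $c\ge\max_QP_{Q,i}$ we have $T=1$, which proves the lemma. ∎

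A *code at time $\lambda$* is a discrete function $J$ of $(U,Y_\lambda)$. Its *rate* is the conditional entropy $H(J\mid Y_\lambda)$.

**Lemma 2.** Let $J$ be a code at time $\lambda$ of rate at most $H$, and let $\lambda+\ell\le1$. Let $M$ and $M^0$ be the averages of $E[U\mid J,Y_t]$ and $E[U\mid Y_t]$ over $t\in[\lambda,\lambda+\ell]$. There is a $Y_{\lambda+\ell}$-measurable $s\in S_{\mathsf C}$ with
$$E\,D_s(M-M^0)\le L\ell^{-2}(H+1).$$

*Proof.* Write $p=P\{U_i\le x\mid J,Y_t\}$ and $q=P\{U_i\le x\mid Y_t\}$. The new cuts carry at most $H$ units of information about $J$. By the chain rule,
$$H\ge\sum_iE\int_\lambda^{\lambda+\ell}\!\!\int\mathrm{kl}(p,q)\,dx\,dt,\qquad \mathrm{kl}(p,q)\ge\frac{(p-q)^2}{2(q(1-q)+|p-q|)},$$
where kl is the binary Kullback divergence.

Let $\bar v$ be the average of $v$ over the interval. Then $\iint q(1-q)=\ell\bar v_i/2$ and $\iint|p-q|\ge\ell|M_i-M_i^0|$. Cauchy–Schwarz gives $E\,D_{\bar v}(M-M^0)\le2H/\ell$.

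Take $s_i=(\ell\bar v_i-\eta)_+/L$ and $s_0=0$ if this vector lies in $S_{\mathsf C}$, and $s=0$ otherwise. By Lemma 1 the second case has probability at most $\eta$, and in that case $D_0(M-M^0)\le n$. In the first case apply (7). ∎

**Proposition 1.** For all $a\ge0$, $\ h_{\mathsf C}(a)\le L\rho$, where $\rho=\sup_{s\in S_{\mathsf C}}\omega(a,s)$.

*Proof.* Let $s\in S_{\mathsf C}$, let $X\subset F$ consist of pairwise close points, and let $x^0\in X$. Shrinking toward $x^0$ and using (2) and (7) gives two facts.

(a) For $x\in X$, $\|x-x^0\|_a\le\rho(1+2D_s(x-x^0))$.

(b) For $\kappa\in(0,1]$ and an integer $j\ge1$, the set $\{x\in X:\kappa D_s(x-x^0)\le j\}$ has a $(\rho/\kappa)$-net in $\|\cdot\|_a$ of size at most $e^{4j}$.

We also use that the entropy of a positive integer variable is at most its mean.

*Step 1. If $U$ is admissible and lies in a $\|\cdot\|_a$-ball of radius $R$, then by time $1/4$ there is a code of rate at most 13 from which, with the data, $U$ is recovered with mean error at most $R/100+L\rho$.*

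Center the ball at 0. Put $\alpha=1/\ln n$ and let $\|w\|$ be the $\ell_{1+\alpha}$ norm of $(a_iw_i)$, so that $\|w\|\le\|w\|_a\le3\|w\|$. Uniform convexity (Ball, Carlen, Lieb [1994]) gives, for any conditional expectation $\bar X$ of a bounded random vector $X$,
$$\alpha E\|X-\bar X\|^2\le E\|X\|^2-E\|\bar X\|^2. \tag{9}$$

Write $\mu(J,t)=E[U\mid J,Y_t]$ and $\Psi(J,t)=E\|\mu(J,t)\|^2$. Then $\Psi$ lies in $[0,R^2]$ and increases with $t$. With a small absolute constant $c$, set
$$k_0=\lceil2\log_2n\rceil,\quad\gamma=\frac{c\alpha}{k_0+1},\quad K=\lceil\alpha^{-1}\gamma^{-2}\rceil,\quad\ell=\frac1{4k_0K}.$$

The initial code, at time 0, is the nearest point of a $\gamma R$-net in $\|\cdot\|$. Its rate is at most $(d+1)\ln(3/\gamma)\le n^2$, and $E\|U\|^2-\Psi\le4\gamma R^2$. We compress it in $k_0$ rounds.

Let $J$ be the current code, with rate $H$. Among the next $K$ time intervals of length $\ell$, choose one on which $\Psi(J,\cdot)$ grows by at most $R^2/K$. Let $t$ be its right endpoint, and take $M,M^0,s$ from Lemma 2. By (9), $E\|\mu(J,t)-M\|\le\gamma R$.

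Choose $\kappa=1/L$ small enough that Lemma 2 gives $\kappa E\,D_s(M-M^0)\le(H+1)/10$. The new code $J'$ consists of
$$j=\max\{1,\lceil\kappa D_s(M-M^0)\rceil\}$$
and the index of a point $\hat M$ of the net in (b) with $\|M-\hat M\|\le\rho/\kappa$. The nets depend only on $Y_t$ and $j$. They can be chosen greedily among the finitely many values of $M$ possible given $Y_t$. The new rate is at most $5Ej\le H/2+6$.

Since $J'$ is a function of $(J,Y_t)$,
$$E\|\mu(J,t)-\mu(J',t)\|\le2E\|\mu(J,t)-\hat M\|\le2(\gamma R+\rho/\kappa).$$
So the round lowers $\Psi$ by at most $4R(\gamma R+\rho/\kappa)$.

After $k_0$ rounds the rate is at most 13, and (9) gives
$$\alpha E\|U-\mu\|^2\le4(k_0+1)R(\gamma R+\rho/\kappa).$$
By the choice of $\gamma$, $E\|U-\mu\|_a\le R/200+\sqrt{LR\rho}\le R/100+L\rho$.

*Step 2.* Let $r=h_{\mathsf C}(a)$, which we may assume positive. Let $U$ be admissible. By conditioning, we may assume that there is no side information. Put
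$$k=\max\{1,\lceil\|U-E[U\mid Y_{1/2}]\|_a/r\rceil\}.$$
The profile at time $1/2$ lies in $2S_{\mathsf C}$, so $Ek\le3$.

Apply Step 1 conditionally on $(Y_{1/2},k)$, with $R=kr$, and add $k$ to the code. This gives a code at time $3/4$ of rate at most 16, with a decoder $\hat U$ satisfying $E\|U-\hat U\|_a\le0.03r+L\rho$.

Apply Lemma 2 on $[3/4,1]$. Jensen's inequality gives $E\|M-\hat U\|_a\le E\|U-\hat U\|_a$, and (a) gives $E\|M-M^0\|_a\le L\rho$. Since $M^0$ is a function of $Y_1$,
$$E\|U-U'\|_a\le2E\|U-M^0\|_a\le0.12r+L\rho .$$
Taking the supremum over $U$ proves the proposition. ∎

### A.3 Errors in the Gaussian experiment

Write $\mathcal I(X\mid Z)$ for the Fisher information $\int p'^2/p$ of the conditional density of $X$, averaged over $Z$. By convexity, it increases when more is conditioned on.

The next lemma turns any prior that is hard to estimate into one with smooth posteriors. Smoothed Fisher information was used for location estimation by Gupta et al. [2022]. Smoothing of sums by random coefficients appears in Klartag, Sodin [2012].

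**Lemma 3.** Let $s$ be an admissible profile in $\mathsf G(1)$. There is an admissible $G$, with side information $\Xi$, such that:

(a) $E\|G-E[G\mid\Xi]\|_a\le2h_{\mathsf G}(a)$ for all $a\ge0$.

(b) If $Y$ is a $\mathsf G(1)$ observation of $G$ and $z$ is an independent standard normal variable, then
$$\mathcal I(G_i+tz\mid Y,\Xi)\le\frac L{ts_i}\qquad\text{whenever }i\ge1,\ s_i\ge\eta,\ t\ge\eta .$$

*Proof.* Let $V$ have profile $s$. Its *label* will mean its side information together with a $\mathsf G(1/2)$ observation of it.

Consider triples $\alpha=(x,k,l)$, where $x\in[\eta^2,1/2]$ and $k\in[1,2\eta^{-2}]$ are integer powers of 2, and $1\le l\le l_0=\lceil C\ln n\rceil$. There are $T\le L$ of them. Take independent labelled copies $V^{\alpha j}$ of $V$ and independent $g_\alpha$ uniform on $[0,1]$. Put
$$X^\alpha=\frac xk\sum_{j=1}^kV^{\alpha j},\qquad G=\frac1T\sum_\alpha g_\alpha X^\alpha .$$
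Let $\Xi$ consist of all labels and all $g_\alpha$. Then $G$ is admissible, and (a) follows from the triangle inequality.

*A more informative observation.* Let $\tau$ be the vector of scales in $Y$. Let $\mathcal D$ consist of $\tau$, the labels, and all vectors $xV^{\alpha j}+\tau z^{\alpha j}$, with independent standard normal vectors $z^{\alpha j}$ and coordinatewise products. The coefficients $g_\alpha/(Tk)$ have sum of squares at most 1. Hence $Y$ can be produced from $(\mathcal D,g)$ by summing and adding independent noise. It suffices to bound the Fisher information given $(\mathcal D,g)$. Note that $g$ is independent of $\mathcal D$ and of the copies.

*Most scale vectors leave uncertainty.* Fix $i$. For a fixed scale vector $\sigma$, let $A(\sigma)=E|V_i-V_i'|$, with the replica taken given the label and $V+\sigma z$. Then $A\le n$, $A$ is nondecreasing in $\sigma$, and $EA(\sigma)=s_i$ for scales of intensity $1/2$.

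Call $x$ *good* if $A(\tau/x)>s_i/2$, and let $\pi_x$ be the probability that it is not. Intensity $1/2$ is obtained by combining $1/(2x)$ independent observations of intensity $x$. Thus $s_i\le s_i/2+n(1-\pi_x)^{1/(2x)}$, and
$$\pi_x\le2x\ln(2n/s_i)\le Lx. \tag{10}$$

*A good $x$ gives Fourier decay.* Condition on $\tau$ and let $x$ be good. Let $\Delta$ be the replica difference, given $\mathcal D$, of coordinate $i$ of one copy with this $x$. Integrating its tail over $[s_i/4,n]$ gives $r\le n$ such that $p=P\{|\Delta|\ge r\}$ satisfies $rp\ge s_i/L$. In particular $p\ge\eta^2$.

Take $k\in[1/p,2/p)$. The $k$ differences are independent and symmetric. By Lévy's inequality, the replica difference $\Delta^\alpha$ of $X_i^\alpha$ satisfies
$$P\{|\Delta^\alpha|\ge xs_i/L\mid\tau\}\ge\tfrac12(1-e^{-1})\ge\tfrac14$$
for each of the $l_0$ triples with this $(x,k)$.

Let $\chi$ be the characteristic function of $G_i$ given $(\mathcal D,g)$. By independence,
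$$E[|\chi(\zeta)|^2\mid\tau]=\prod_\alpha E\Big[\frac{\sin(\zeta\Delta^\alpha/T)}{\zeta\Delta^\alpha/T}\ \Big|\ \tau\Big].$$
Every factor lies in $[0,1]$, being the mean of a squared modulus. So the product is at most $(7/8)^{l_0}$ for $|\zeta|\ge B:=L/(xs_i)$.

*From Fourier decay to Fisher information.* Let $q$ be the conditional density of $y=G_i+tz$. Let $Z$ be the smallest interval containing the conditional range of $G_i$, enlarged by $bt$ on each side, where $b=C\ln n$. Since $q'(y)/q(y)=-E[z\mid y]/t$, Gaussian tail bounds give
$$\int\frac{q'^2}q\le\frac bt\int_Z|q'|+\frac{Ce^{-b^2/4}}{t^2}.$$

Choose a kernel $\phi$ with $\|\phi'\|_1\le CB$ whose Fourier transform lies in $[0,1]$ and equals 1 on $[-B,B]$. Write $q'=q*\phi'+(q'-q'*\phi)$. Cauchy–Schwarz and Plancherel give
$$E\Big[\int_Z|q'|\ \Big|\ \tau\Big]\le CB+C(n+2bt)^{1/2}t^{-3/2}(7/8)^{l_0/2}.$$
If the constant in $l_0$ is large, the Fisher information averaged given $\tau$ is therefore at most $L/(txs_i)$.

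Use the largest good $x$. By (10), $1/x$ has mean at most $L$ on the event that a good $x$ exists. The complementary event has probability at most $L\eta^2$, and there we use the bound $t^{-2}$, which always holds. Since $t\ge\eta$ and $s_i\le n$, (b) follows. ∎

Lemma 3 concerns one coordinate at a time. To control a shift of all coordinates, we increase the shift while erasing observations. The derivative in the erasure probability is the one in the area theorem of coding theory (Ashikhmin, Kramer, ten Brink [2004]).

Let $W$ take finitely many values, with $|W_i|\le n$ for $i\ge1$, and be independent of $(G,\Xi)$. Take $K=\lceil C\ln n\rceil$ independent $\mathsf G(1/K)$ observations of $\theta W+G$, with every scale $\tau$ replaced by $t=\max(\tau,\eta)$. Retain each of the $dK$ scalar observations independently with probability $\beta$. Let $I(\theta,\beta)$ be the mutual information between $W$ and the retained observations, given $\Xi$, the scales and the retention pattern.

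**Lemma 4.** $I(1,1/2)\le L\,(E\,D_s(W)+n\eta)$.

*Proof.* Consider one scalar observation $y$, with coordinate $i$ and scale $t$. Let $p$ be its density given all the other available data, and $p_W$ its density given these data and $W$. Put
$$\Lambda=\ln\frac{p_W(y)}{p(y)},\qquad\psi=\frac{p_W'(y)}{p_W(y)}.$$
Sums below run over the $dK$ observations. The chain rule gives $\partial_\beta I=\sum E\Lambda$.

The differential entropy of the observations given $W$ does not depend on $\theta$. Differentiating their entropy without $W$, and then integrating by parts, we get
$$\partial_\theta I=-\beta\sum E\Big[W_i\frac{p'(y)}{p(y)}\Big]=-\beta\sum E[W_i\psi\Lambda]. \tag{11}$$
Here we used $\int p_W(\ln p)'=-\int p_W'\ln p$ and $\int p_W'\ln p_W=0$. These operations are valid because, given $\Xi$, all densities are finite Gaussian mixtures with scales at least $\eta$.

Given $W$, the other data can be produced from a $\mathsf G(1)$ observation of $G$. Hence $E[\psi^2\mid W,t]\le t^{-2}$ always, and $E[\psi^2\mid W,t]\le L/(ts_i)$ if $s_i\ge\eta$. Also $E\,t^{-1}\le L$.

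We first truncate $\Lambda$. We have $p_W\le1/t$, and $p$ has standard deviation at most $2n+t$. So
$$Ee^{\Lambda/2}\le E\,t^{-1/2}\int\sqrt p\le C\sqrt{n/\eta}.$$
With $b=C\ln n$, Cauchy–Schwarz shows that replacing $\Lambda$ by $\Lambda\wedge b$ changes each term of (11) by at most $\eta$.

Next we use
$$(\Lambda\wedge b)^2\le(2+b)(\Lambda+e^{-\Lambda}-1),\qquad E[e^{-\Lambda}\mid W,t]=1 .$$
Let $\mathcal E$ be the event $\{|W_i|\le s_i\}$ if $s_i\ge\eta$, and the empty event otherwise. Then
$$E\big[|W_i\psi(\Lambda\wedge b)|;\mathcal E\big]\le\tfrac12E\Lambda+\tfrac{2+b}2E[W_i^2\psi^2;\mathcal E]\le\tfrac12E\Lambda+L\,E\frac{W_i^2}{s_i+|W_i|}.$$
On the complement we use $E[(\Lambda\wedge b)^2\mid W,t]\le b^2+1$, which gives
$$E\big[|W_i\psi(\Lambda\wedge b)|;\mathcal E^c\big]\le L\,E[|W_i|;\mathcal E^c]\le L\Big(E\frac{W_i^2}{s_i+|W_i|}+\eta\Big).$$

Altogether,
$$\partial_\theta I\le\tfrac12\partial_\beta I+L(E\,D_s(W)+n\eta).$$
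Integrate along $\beta=1-\theta/2$, starting from $I(0,1)=0$. ∎

**Proposition 2.** For all $a\ge0$ and $s\in S_{\mathsf G}$, $\ \omega(a,s)\le L\,h_{\mathsf G}(a)$.

*Proof.* Some admissible profile dominates $s/2$, so by (8) we may assume that $s$ is such a profile. Take points satisfying (2) with $r>0$. Put $W=\kappa(u^j-u^1)$, with $j$ uniform on $\{1,\dots,N\}$.

For a suitable $\kappa=1/L$, Lemma 4 and (7) give $I(1,1/2)\le(\ln N)/50$. By Fano's inequality, any guess of $j$ from these data is wrong with probability at least $1/3$.

Outside an event of probability at most $d2^{-K}+dK\eta\le1/12$, no scale was modified and each coordinate has a retained observation. So any guess of $j$ from $\Xi$ and one $\mathsf G(1/K)$ observation $Y$ of $W+G$ is wrong with probability at least $1/4$. Every estimator of $W$ from $(Y,\Xi)$ therefore has mean $\|\cdot\|_a$-error at least $\kappa r/8$.

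On the other hand, $(W+G)/K$ is admissible, so $E[W+G\mid Y,\Xi]$ has mean error at most $Kh_{\mathsf G}(a)$. Subtracting $E[G\mid\Xi]$ and using Lemma 3(a), we estimate $W$ with mean error at most $(K+2)h_{\mathsf G}(a)$. Thus $r\le L\,h_{\mathsf G}(a)$. ∎

**Lemma 5.** With $\mathbf e_0=(1;0;\dots;0)$, $\ h_{\mathsf G}(\mathbf e_0)\le L\,\mathcal R^*_{1/4}$.

*Proof.* We first simulate (1) from a Gaussian experiment. Consider noise uniform on $[-m/2,m/2]$. Let $b=C\ln n$, $t_k=2^k\eta$, and $B_k=[-m/2+bt_k,\ m/2-bt_k]$, which is empty for large $k$. Writing $\gamma_t$ for the $N(0,t^2)$ density, we have the telescoping sum
$$1_{B_0}*\gamma_{t_0}=\sum_{k\ge0}\big(1_{B_k}-1_{B_{k+1}}*\gamma_{\sqrt3t_k}\big)*\gamma_{t_k}.$$
The $k$th bracket has integral at most $2bt_k$, and its negative part has mass at most $me^{-b^2/6}$.

Discard the negative parts and normalize. The uniform law is then within $Cb\eta$, in total variation, of a Gaussian location-scale mixture whose scale $t$ satisfies $P\{t\le x\}\le12bx/m$.

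For a scale $\tau$ of intensity $12b^2/m$, concavity of its distribution function gives
$$P\{\tau\le x\}\ge(1-\eta)\min(1,12bx/m).$$
So we can couple the scales to have $\tau\le t$ with probability at least $1-\eta$, and then add the location and the missing variance. Splitting coordinate $i$ into $m_i$ independent observations, we conclude that $\mathsf G(\lambda_*)$ with $\lambda_*=12b^2$ simulates (1) within total variation $1/12$, uniformly in $u$.

For $r>\mathcal R^*_{1/4}$, there is thus an estimator in $\mathsf G(\lambda_*)$ with error at most $r$ with probability at least $2/3$ on $F$.

Split $\mathsf G(1)$ into $k$ independent parts and fix $u^*\in F$. Each part is equivalent to a $\mathsf G(\lambda_*)$ observation of $u^*+(u-u^*)/(k\lambda_*)\in F$. The median of the $k$ rescaled estimates has error at most $k\lambda_*r$, except with probability $e^{-k/18}$. Hence every admissible $U$ satisfies
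$$P\{|U_0-U_0'|>2k\lambda_*r\}\le2e^{-k/18}\qquad\text{for all }k,$$
and so $E|U_0-U_0'|\le C\lambda_*r$. ∎

### A.4 Proof of Theorem 1

**(i)** Let $K$ be the least number with $S^*\subset KS_{\mathsf G}$, in the coordinates $i\ge1$. It is finite. Indeed, if $u_i$ is constant on $F$, then (3) forces $s_i=0$ on $S^*$. Otherwise a two-point prior has a positive $i$th profile coordinate, and $S_{\mathsf G}$ is convex.

If $K\ge1$, then (3), (8) and Proposition 2 give
$$\sup_{s\in S^*}\sum_{i\ge1}a_is_i\le\sqrt K\,L\,h_{\mathsf G}(a)\qquad(a\ge0,\ a_0=0).$$
The set $S_{\mathsf G}$ is closed, convex and closed downward in the orthant. So $S^*\subset\sqrt K\,L\,S_{\mathsf G}$, and $K\le L^2$.

Now use (8), the inequality $\omega_0(s)\le\omega(\mathbf e_0,s)/\ln2$, Proposition 2 and Lemma 5:
$$\mathrm{Opt}\le L\sup_{s\in S_{\mathsf G}}\omega_0(s),\qquad \sup_{s\in S_{\mathsf G}}\omega_0(s)\le L\,\mathcal R^*_{1/4}. \tag{12}$$
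Since $\mathcal R^*_\epsilon\ge\mathcal R^*_{1/4}$, this proves (i).

**(ii)** If $\mathrm{Opt}=0$, then $u_0$ is constant on $F$ and there is nothing to prove.

With $L$ from Proposition 1, (8) gives
$$L^{-2}h_{\mathsf C}(a)\le L^{-1}\sup_{s\in S_{\mathsf C}}\omega(a,s)\le\sup_{s\in S_{\mathsf C}}\omega(a,s/L^2).$$
So $S_{\mathsf C}/L^2$ is self-consistent, and by (8),
$$\sup_{s\in S_{\mathsf C}}\omega_0(s)\le L\,\mathrm{Opt}. \tag{13}$$

Next we bound the pilot error. Fix $a\ge0$ with $a_0=0$ and a finitely supported prior on $F$. The first measurement at each point confines $u_i$ to an interval of length $m_i$, so the posterior is admissible.

For each further measurement $y$, the grid $y+m_i/2+m_i\mathbb Z$ has almost surely one point in that interval. Given the first measurements, this point is uniform and independent of $u$, and $y$ shows on which side of it $u_i$ lies.

The pilot data thus simulate $\mathsf C(\lambda)$ unless, for some $i$, a Poisson variable of mean $\lambda m_i$ is at least $m_i/2$. By Assumption 2, for a small absolute $\lambda$ this has probability at most $\sum_i(2e\lambda)^{m_i/2}\le\eta/n$. Use the posterior mean if the simulation succeeds, and the first measurements otherwise. The Bayes risk in $\|\cdot\|_a$ is at most
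$$C\,h_{\mathsf C}(a)+\eta\sum_ia_i .$$

The set $F$ is compact, the law of the data is continuous in $u$ in total variation, and pilots may be taken bounded. The minimax theorem therefore gives the same bound for the minimax risk. Randomization can be averaged out because the loss is convex.

Apply this with $a_i=\varphi_i^2$, and note that $m_i/k_i\le3$. The infimum of the square root of (6) is at most a constant times
$$\inf_\varphi\ \max_{w\in F-F,\ s\in S_{\mathsf C}}\Big[\tfrac12\Big(w_0-\sum_{i\ge1}\varphi_iw_i\Big)+\Big(\sum_{i\ge1}\varphi_i^2(s_i+\eta)\Big)^{1/2}\Big].$$
The bracket is convex in $\varphi$ and concave in $(w,s)$. Exchanging the extrema, as in Juditsky et al. [2009], gives
$$\max\Big\{w_0/2:\ w\in F-F,\ s\in S_{\mathsf C},\ \sum_{i\ge1}\frac{w_i^2}{s_i+\eta}\le4\Big\}.$$
A feasible $w$ has $|w_i|\le3m_i$ and, by (7), $D_s(w)\le5$. Hence $w_0\le5\omega_0(s)$, and (13) gives the mean square bound.

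The confidence bound follows from Markov's inequality. The expectation of $\hat f$ is affine by (4). ∎

### A.5 Proof of Corollary 1

Return to the original units. Proposition 2 with $s=0$ gives $h_{\mathsf G}(\bar a)\ge\rho_n/L$. Averaging over the permutation group shows that the constant vector $\rho_n/L$ belongs to $S_{\mathsf G}$, in the coordinates $i\ge1$. For this $s$, a constant shift gives $\omega_0(s)\ge\sqrt{\delta\rho_n/(Ln)}$. The lower bound follows from (12).

For the upper bound, let $\bar s=\sup_{s\in S^*}d^{-1}\sum_is_i$. For $s\in S^*$ and $\mu=\|w\|_{\bar a}$, Cauchy–Schwarz gives
$$D_s(w)\ge\frac{n\mu^2}{\delta(\bar s+\mu)}. \tag{14}$$

If $\bar s>0$, then (3) provides a configuration (2) with $a=\bar a$, $s\in S^*$ and $r=\bar s/2$. By (14), its differences satisfy $D_0\le3D_s\le3\ln N$. Shrinking it by a factor 3 shows that $\bar s\le6\rho_n$.

A constant shift also gives $\rho_n\ge(\delta\ln2)/n$. Since $|w_0|\le\|w\|_{\bar a}$, (14) now yields $\mathrm{Opt}\le C\sqrt{\delta\rho_n/n}$, and Theorem 1(ii) applies. ∎
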